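\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{Deceptive Information Retrieval Against Unknown Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In deceptive information retrieval (DIR), introduced by Vithana and Ulukus, a user downloads one of $K$ equally likely files from $N$ non-colluding memoryless databases. Dummy queries cause the databases, which take all queries at face value, to mispredict the file index. We study databases that predict a \emph{property} of the index, when the user does not know which property. For every decision task whose actions are equally good a priori, with an unknown labeling of the files, we find the exact tradeoff between the number of dummy queries and the worst-case gain of a database. In particular, for $1/K\ll d\ll1$, making the prediction of every balanced yes/no property wrong with probability at least $\frac12+d$ takes $(2\pi+o(1))Kd^2$ dummy queries per database. Bounded overhead therefore buys deception of order $1/\sqrt K$ and no more, while the query types of the original scheme cannot exceed order $1/K$. In the same range, the optimal download with $N\geq2$ databases and fixed-length answers is $(1+o(1))\frac{N}{N-1}(1+2\pi Kd^2)$ files, against $1+2(K-1)d$ files with one database. Finally, for $N\geq2$ and arbitrary answer lengths, forcing a wrong prediction with certainty for every partition of the files into $c<K$ equal classes has capacity $\frac{c-1}{K}$ times the private information retrieval capacity for $c-1$ files.
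\end{abstract}

\section{Introduction}

A request for a file tells a database more than the name of that file. It may reveal a topic, a language or a political leaning. Private information retrieval (PIR) \cite{chor,SJ} protects all such properties at once, since a query that is independent of the file index is independent of every function of the index. With $N\geq2$ non-colluding databases, this costs a download of less than two files, whatever the number of files $K$.

Vithana and Ulukus \cite{VU} proposed deceptive information retrieval (DIR) as a step beyond PIR. Their user mixes real and dummy queries, so that a database which applies the maximum a posteriori (MAP) rule to the overall query statistics does worse than a random guess at the time of retrieval. Their scheme raises the probability of mispredicting the index by any amount below $\frac{(K-1)(N-1)}{K(N^K-N)}$, and it comes without a converse. Unlike privacy, however, deception is not inherited by functions of the index: a database that names the wrong file can still name the right topic. In this work, we determine how far DIR can go when, as in PIR, the user does not know what the database wants to learn.

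Protecting all functions of a secret is the idea behind semantic security \cite{GM} and maximal leakage \cite{IWK}, and we describe the goal of a database by a gain function, as in \cite{gleak}. Latent-variable PIR \cite{latent} hides one known attribute of the index. Forged queries have been used to mask a user's profile \cite{forgery}, and poisoned data to steer a specified Bayesian inference \cite{poison}. Deception has also been studied recently in source coding \cite{RDD} and in secure communication \cite{fake}. To our knowledge, the cost of making a database do worse than chance on an unknown question has not been studied.

We keep the system model of \cite{VU} and change what the databases predict. In our scheme, the user announces a random set of $t$ files and runs PIR inside it. The set contains the required file in a real query and avoids it in a dummy query. With slightly more than $K/t-1$ dummy queries per retrieval, a database regards the announced files as the least likely ones, and its best decision becomes the worst one. Random subsets are a known tool in local differential privacy \cite{YB}, and PIR over a subset of the files is used in weakly private retrieval \cite{Lin,Anand}. Here the dummy queries reverse the meaning of the subset.

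Our main contribution is the converse, which covers nonlinear schemes and arbitrary query alphabets. A rearrangement argument splits any scheme into layers that resemble subset schemes, and gives the exact number of dummy queries. To bound the download, we average the basic entropy inequality of Sun and Jafar \cite{SJ} over random sets of files. The weights are chosen so that the result telescopes even though no privacy constraint is available.

\section{Problem Formulation and System Model}

Each of $N$ non-colluding databases stores $K$ independent files $W_1,\dotsc,W_K$. A file consists of $L$ uniform symbols of a finite field, and entropy is measured in symbols. The scheme may choose $L$. The required index $\theta$ is uniform on $[K]=\{1,\dotsc,K\}$.

In one \emph{round}, the user sends a query $Q_n$ from a finite alphabet to each database $n$. The tuple $(\theta,Q_{1:N})$ is independent of the files. Database $n$ responds to the query $q$ with a function $A_n(q)$ of the current files, of length $\ell_n(q)L$. A scheme is \emph{fixed-length} if $\ell_n(q)=\ell_n$ does not depend on $q$. We assume this only where stated.

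Each requirement produces one real round ($R=1$). Since the files keep updating, $W_\theta$ must be decodable without error from this round alone. The requirement also produces, on average, $\mu$ later dummy rounds ($R=0$), where the \emph{dummy ratio} $\mu$ does not depend on $\theta$. Let
\begin{align}
r_{n,k}(q)&=P(Q_n=q\mid\theta=k,R=1),\\
m_{n,k}(q)&=r_{n,k}(q)+\mu P(Q_n=q\mid\theta=k,R=0).
\end{align}
As in \cite{VU}, a database remembers no earlier queries, is unaware of the deception, and knows only the overall query distribution $m_{n,k}(q)/(1+\mu)$. Its posterior on $k$ is thus proportional to $m_{n,k}(q)$. The normalized download cost, whose reciprocal is the rate, is\footnote{In \cite{VU}, a query is real with probability $\alpha=\E[1/(M+1)]$, where $M$ is the number of dummy rounds. With $\mu=1/\alpha-1$, Jensen's inequality gives $\E[M]\geq\mu$, so our lower bounds hold under that convention. Our schemes can be run under it by reserving a constant number $M\geq\mu$ of dummy rounds and leaving each idle (null query) with probability $1-\mu/M$. This changes neither the download nor the predictions in real rounds.}
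\begin{align}
D_L=\frac1K\sum_{n}\sum_q\ell_n(q)\sum_k m_{n,k}(q).
\end{align}

\begin{definition}[Balanced task]
A task is a real-valued gain function $g(a,k)$ of an action $a$ from a finite set and an index $k\in[K]$. It is balanced if $\sum_kg(a,k)$ is the same for all $a$.
\end{definition}

The user does not know how the task relates to the files. We model this by a permutation $\rho$ of $[K]$, known only to the database. On receiving $q$, database $n$ takes an action $\hat a$ that maximizes $\sum_km_{n,k}(q)g(a,\rho(k))$, breaking ties at random. The \emph{worst-case gain} of a scheme is measured in the real round,
\begin{align}
G=\max_{n,\rho}\ \E\big[g(\hat a,\rho(\theta))\mid R=1\big].
\end{align}

\begin{definition}[Deception on $c$-ary questions]
Let $c\geq2$ divide $K$. A $c$-ary question is a map $f$ from $[K]$ to $c$ values that takes each value $K/c$ times. Let $P_e(n,f)$ be the probability that the MAP estimate of $f(\theta)$ at database $n$ is wrong in the real round. The deception of a scheme is
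\begin{align}
D=\min_{n,f}P_e(n,f)-\left(1-\frac1c\right).
\end{align}
\end{definition}

Equivalently, $D=\frac1c-G$ for the balanced task $g(a,k)=\mathbf 1\{a=f(k)\}$. The case $c=K$ is the metric of \cite{VU}, and the case $c=2$ consists of all balanced yes/no questions. Guessing a list of files of a given size and ranking all files are other examples of balanced tasks.

For a given $c$, let $\mu^*(d)$ and $D_L^*(d)$ be the infima of $\mu$ and $D_L$ over all schemes with $D\geq d$. Let $D_{L,\mathrm{fix}}^*(d)$ be the infimum of $D_L$ over the fixed-length ones. The capacity is $1/D_L^*(d)$. We write
\begin{align}
\Lambda_t=1+\frac1N+\dots+\frac1{N^{t-1}}
\end{align}
for the optimal download cost of PIR with $t$ files \cite{SJ}.

\section{Main Results}

For a task $g$ and a uniformly random set $T\subseteq[K]$ of size $t$, let
\begin{align}
b_t=\E\Big[\min_a\sum_{k\in T}g(a,k)\Big],\qquad t=0,\dotsc,K.
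\end{align}
Let $\check b$ be the lower convex envelope of the points $(t,b_t)$ on $[0,K]$.

\begin{theorem}\label{thm:task}
For every $N\geq1$, every balanced task and every $\mu>0$, the infimum of $G$ over all schemes with dummy ratio $\mu$ is
\begin{align}
\frac{\check b(\tau)}{\tau},\qquad\text{where }\tau=\frac{K}{1+\mu}.
\end{align}
\end{theorem}

For even $K$ and odd $t=2j+1<K$, define
\begin{align}\label{dt}
d_t=\frac{K-2j}{2K}\binom{2j}{j}\binom{K-2j}{K/2-j}\bigg/\binom{K}{K/2}.
\end{align}
These numbers decrease from $d_1=\frac12$ to $d_{K-1}=\frac1{2(K-1)}$.

\begin{theorem}\label{thm:dummy}
Let $c=2$, $K$ be even and $N\geq1$. On $0<d\leq\frac12$, $\mu^*(d)$ is the piecewise linear function through $(0,0)$ and the points $(d_t,\frac Kt-1)$ with $t$ odd. It satisfies $\mu^*(d)\geq4(K-1)d^2$. If $d\to0$ and $Kd\to\infty$, then
\begin{align}\label{law}
\mu^*(d)=(2\pi+o(1))Kd^2.
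\end{align}
\end{theorem}

\begin{theorem}\label{thm:download}
Let $c=2$ and $K$ be even.
\begin{enumerate}
\item[(a)] If $N=1$ and $\frac1{2(K-1)}\leq d\leq\frac12$, then $D_L^*(d)=D_{L,\mathrm{fix}}^*(d)=1+2(K-1)d$.
\item[(b)] If $N\geq2$ is fixed, $d\to0$ and $Kd\to\infty$, then
\begin{align}
D_{L,\mathrm{fix}}^*(d)=(1+o(1))\frac N{N-1}\left(1+2\pi Kd^2\right).
\end{align}
\item[(c)] If $N\geq3$, $t$ is odd and $5\leq t\leq K/4$, then $D_{L,\mathrm{fix}}^*(d_t)=\frac Kt\Lambda_t$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:certain}
Let $N\geq2$, and let $c$ divide $K$ with $2\leq c<K$. The optimal download cost of making every database wrong with certainty on every $c$-ary question is
\begin{align}
D_L^*\left(\frac1c\right)=\frac K{c-1}\Lambda_{c-1}.
\end{align}
\end{theorem}

\begin{remark}\label{rem:old}
The scheme of \cite{VU} consists of PIR queries and $\epsilon$-deceptive queries. An $\epsilon$-deceptive query with respect to file $j$ has $r_{n,k}=y$ for all $k\neq j$ and $r_{n,j}=ye^{-\epsilon}$, for some $y>0$. Its posterior is flat except for a peak at $j$, so the answer to a yes/no question is predicted as $f(j)$. The $r$-mass of the wrongly classified files exceeds that of the others by $y(1-e^{-\epsilon})<\frac1{K-1}\sum_kr_{n,k}$. PIR queries give no excess. Hence every scheme built from these two query types has $D<\frac1{2(K-1)}$ for $c=2$, at any cost. By Theorem~\ref{thm:dummy}, the best deception at a fixed dummy ratio $\mu>0$ is $(1+o(1))\sqrt{\mu/(2\pi K)}$.
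\end{remark}

\begin{remark}
For $c=K$, we have $b_t=0$ for $t<K$ and $b_K=1$. Theorem~\ref{thm:task} gives $\mu^*(d)=\frac{Kd}{K-1}$ for $0<d\leq\frac1K$, so certain deception about the index needs dummy ratio only $\frac1{K-1}$. Certain deception on all balanced yes/no questions needs dummy ratio $K-1$. For $K\geq4$, Theorems~\ref{thm:download}(a) and~\ref{thm:certain} show that it also costs as much as downloading all $K$ files, however many databases there are.
\end{remark}

\begin{remark}\label{rem:length}
Theorem~\ref{thm:download}(b) and (c) need a restriction on answer lengths. Otherwise, the user can request $W_\theta$ openly from one random database, as in \cite{Qian}, and send the others a query that carries the label $\theta$ and asks for nothing. Adding $K-1$ dummy rounds of empty queries with uniform labels other than $\theta$ gives $P_e=1-\frac1N$ with $D_L=1$. This moves the entire cost into empty queries and discloses $\theta$ to one database. Theorems~\ref{thm:task}, \ref{thm:dummy} and~\ref{thm:certain} allow arbitrary lengths, including zero.
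\end{remark}

\section{DIR Scheme}\label{sec:scheme}

We use the following result of \cite{SJ}. For $t$ files whose length is a multiple of $N^t$, there is a zero-error retrieval scheme in which each database sends $\Lambda_tL/N$ symbols, and the distribution of its query does not depend on the required file. We take $L=N^K$. To \emph{run PIR on $T$} means to send the set $T$ to all databases and apply this scheme to the files in $T$. Nothing is downloaded if $T$ is empty.

\subsection{Example 1: Ternary Questions, $N=2$, $K=6$}

In the real round, the user runs PIR on one of the five pairs that contain $\theta$, chosen uniformly. In a dummy round, the user runs PIR on one of the ten pairs that avoid $\theta$. Given the pair $T$, the posterior is proportional to $\frac15$ on $T$ and to $\frac\mu{10}$ outside $T$.

Let $\mu>2$. Any partition into three classes of two files has a class disjoint from $T$, and the database selects such a class. Since $\theta\in T$ in the real round, it is always wrong. As $\mu\downarrow2$, the download cost tends to $3\Lambda_2=\frac92$, which is optimal by Theorem~\ref{thm:certain}.

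\subsection{Example 2: Yes/No Questions, $N=3$, $K=20$}

Use sets of size five in the same way, with $\mu>3$. The database then predicts the value of $f$ that is in the minority on $T$. Among the $15504$ possible sets, $504$ split as $5{:}0$, $4200$ as $4{:}1$ and $10800$ as $3{:}2$. For every balanced $f$,
\begin{align}
P_e=\frac{5\cdot504+4\cdot4200+3\cdot10800}{5\cdot15504}=\frac12+\frac{54}{323}\approx0.667.
\end{align}
The schemes of Remark~\ref{rem:old} have $P_e<0.527$. The download cost tends to $4\Lambda_5=\frac{484}{81}$, which is optimal among fixed-length schemes by Theorem~\ref{thm:download}(c).

\subsection{Generalized Scheme for Arbitrary $N$ and $K$}

Fix $\mu>0$ and $\tau'\in(\tau,K)$, where $\tau=K/(1+\mu)$. Let $(w_0,\dotsc,w_K)$ be a distribution on set sizes with mean $\tau'$, and let $\omega(T)=w_{|T|}/\binom K{|T|}$. A set drawn from $\omega$ contains any given file with probability $\tau'/K$.
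\begin{enumerate}
\item \textbf{Real round:} Draw $T$ from $\omega$ conditioned on $\theta\in T$, and run PIR on $T$ to retrieve $W_\theta$.
\item \textbf{Dummy round:} Draw $T$ from $\omega$ conditioned on $\theta\notin T$, and run PIR on $T$ for an arbitrary member.
\end{enumerate}
Let $P_{n,T}$ be the distribution of the PIR query at database $n$. For $q=(T,q')$,
\begin{align}
m_{n,k}(q)=\frac K{\tau'}\,\omega(T)P_{n,T}(q')\cdot\begin{cases}1,&k\in T,\\ \gamma,&k\notin T,\end{cases}
\qquad\gamma=\frac{\mu\tau'}{K-\tau'}>1.
\end{align}
The database therefore maximizes
\begin{align}
\gamma\sum_{k=1}^Kg(a,\rho(k))-(\gamma-1)\sum_{k\in T}g(a,\rho(k)).
\end{align}
The first sum does not depend on $a$, so the chosen action minimizes the second sum. In the real round, $\theta$ is uniform on $T$ given the query, and $T$ is a uniform set of size $t$ with probability $tw_t/\tau'$. For every balanced task, every $n$ and every $\rho$, the gain is thus
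\begin{align}\label{gain}
G=\frac1{\tau'}\sum_tw_tb_t.
\end{align}
A suitable $w$, supported on at most two sizes, makes this equal to $\check b(\tau')/\tau'$. Letting $\tau'\downarrow\tau$ proves achievability in Theorem~\ref{thm:task}. For $N\geq2$, padding every answer to $\Lambda_KL/N$ symbols gives a fixed-length scheme with
\begin{align}\label{pad}
D_L\leq\frac N{N-1}(1+\mu).
\end{align}

With a single size $t$, the scheme is already fixed-length. For every $\mu>K/t-1$ it has
\begin{align}\label{single}
G=\frac{b_t}t,\qquad D_L=(1+\mu)\Lambda_t.
\end{align}
A set of size $c-1$ misses some class of a $c$-ary question, so $b_{c-1}=0$. Hence \eqref{single} proves achievability in Theorem~\ref{thm:certain}.

For $N=1$ and $c=2$, we use one more scheme. The query $(k,j)$, with $j\neq k$, requests $W_k$. A real query is $(\theta,j)$ and a dummy query is $(k,\theta)$, with the other index uniform. At a dummy ratio $\gamma>1$, the posterior is proportional to $1$ at $k$ and $\gamma$ at $j$, and vanishes elsewhere. The prediction is $f(j)$, so $D=\frac{K/2}{K-1}-\frac12=\frac1{2(K-1)}$. The subset scheme with $t=1$ has $D=\frac12$ at dummy ratio $\gamma(K-1)$. Both schemes satisfy $\mu=2\gamma(K-1)D$ and have answers of length $L$. Mixing them on disjoint query alphabets and letting $\gamma\downarrow1$ proves achievability in Theorem~\ref{thm:download}(a).

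\section{Converse Bounds}

\subsection{Layers of a Scheme and Proof of Theorem~\ref{thm:task}}

Fix an arbitrary scheme and a database $n$. For a query $q$ and a level $0\leq x<\max_kr_{n,k}(q)$, define
\begin{align}
T=\{k:r_{n,k}(q)>x\},\quad U=\{k:m_{n,k}(q)>x\},\quad i=|T|,\quad s=K-|U\setminus T|.
\end{align}
Then $T\subseteq U$, $1\leq i\leq s\leq K$ and $|U|=K-s+i$. We call the pair $(q,x)$ a \emph{layer}. For a function $\varphi$ of the layer, let
\begin{align}
\av{\varphi}_n=\frac1K\sum_q\int_0^{\max_kr_{n,k}(q)}\varphi(q,x)\,dx.
\end{align}
File $k$ lies in $T$ for a set of levels of length $r_{n,k}(q)$, and in $U$ for a set of length at most $m_{n,k}(q)$. Therefore,
\begin{align}\label{mass}
\av{i}_n=1,\qquad\av{K-s+i}_n\leq1+\mu,\qquad\sum_n\av{\ell_n(q)(K-s+i)}_n\leq D_L.
\end{align}

\begin{lemma}\label{lem:layers}
For every task and every $n$, we have $G\geq\av{i\,b_s/s}_n$.
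\end{lemma}

\noindent\textbf{Proof:} Fix $q$, and write $m_k=m_{n,k}(q)$. Draw $\rho$ uniformly, and let $\chi_k=\E[g(\hat a,\rho(k))]$, where $\hat a$ is the action taken for $q$ and $\rho$. For any permutation $\eta$ of $[K]$,
\begin{align}
\sum_k\chi_km_{\eta(k)}
&\leq\E\Big[\max_a\sum_km_{\eta(k)}g(a,\rho(k))\Big]\nonumber\\
&=\E\Big[\max_a\sum_km_kg(a,\rho(k))\Big]=\sum_k\chi_km_k,
\end{align}
since $\rho\circ\eta^{-1}$ is also uniform. Taking $\eta$ to be a transposition shows that $m_j>m_k$ implies $\chi_j\geq\chi_k$. This is the standard monotonicity of subgradients of a symmetric convex function \cite{MOA}.

Consider a layer of $q$, and let $V=T\cup([K]\setminus U)$, which has size $s$. If $j\in T$ and $k\notin U$, then $m_j>x\geq m_k$, and so $\chi_j\geq\chi_k$. Consequently,
\begin{align}
\frac1i\sum_{k\in T}\chi_k\geq\frac1s\sum_{k\in V}\chi_k\geq\frac1s\,\E\Big[\min_a\sum_{k\in V}g(a,\rho(k))\Big]=\frac{b_s}s.
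\end{align}
The worst-case gain is at least the gain of database $n$ averaged over $\rho$. This average is $\frac1K\sum_q\sum_kr_{n,k}(q)\chi_k(q)=\av{\sum_{k\in T}\chi_k(q)}_n$, which proves the lemma.\hfill$\blacksquare$

\medskip
To prove Theorem~\ref{thm:task}, take a line $s\mapsto\lambda_1s-\lambda_0$ that supports $\check b$ at $\tau$. Since $b_0=0$, we have $\lambda_0\geq0$. Also,
\begin{align}\label{simple}
K-s+i-\frac{Ki}s=\frac{(K-s)(s-i)}s\geq0.
\end{align}
Lemma~\ref{lem:layers}, \eqref{mass} and \eqref{simple} now give
\begin{align}
G\geq\lambda_1\av{i}_n-\lambda_0\av{\frac is}_n\geq\lambda_1-\lambda_0\frac{1+\mu}K=\frac{\check b(\tau)}\tau.
\end{align}

\subsection{Proof of Theorem~\ref{thm:dummy}}

Let the yes/no question $f$ take the values $\pm1$. For a uniform set $T$ of size $t$, put $X_t=\sum_{k\in T}f(k)$ and $e_t=\E|X_t|$. The minority class in $T$ has $(t-|X_t|)/2$ members, so $b_t=(t-e_t)/2$.

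\begin{lemma}\label{lem:urn}
Let $K$ be even.
\begin{enumerate}
\item[(a)] For all $s$, both $e_s$ and $e_s^2$ are at most $\frac{s(K-s)}{K-1}$.
\item[(b)] For odd $t$, $e_t=2td_t$. For odd $t\leq K-3$, $\frac{e_{t+2}}{e_t}=\frac{(t+2)(K-t-1)}{(t+1)(K-t)}$.
\item[(c)] The upper concave envelope $\hat e$ of the points $(t,e_t)$ joins the points with $t=0,1,3,\dotsc,K-1,K$. For odd $t\leq K-3$, the line through its segment on $[t,t+2]$ has intercept $\beta_t=\frac{Ke_{t+2}}{2(K-t-1)}$ at zero. If also $t\geq3$, then $\beta_{t-2}/\beta_t<\frac{t+1}{t+2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:urn}. By Theorem~\ref{thm:task}, the supremum of $D$ at dummy ratio $\mu$ is $\hat e(\tau)/(2\tau)$. On each segment of $\hat e$ with $\tau\geq1$, this is an increasing affine function of $1/\tau=(1+\mu)/K$. It equals $d_t$ at odd $\tau=t$, and zero at $\tau=K$. The value $D=\frac12$ is attained for every $\mu>K-1$ by \eqref{single}. This proves the formula for $\mu^*$.

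The function $\sqrt{s(K-s)/(K-1)}$ is concave, so it dominates $\hat e$ by Lemma~\ref{lem:urn}(a). Thus $4D^2\leq\frac{K-\tau}{\tau(K-1)}=\frac\mu{K-1}$.

Finally, apply Stirling's formula to \eqref{dt}. It shows that $d_t^2$ is always within absolute constant factors of $\frac{K-t}{Kt}$, and that
\begin{align}\label{stirling}
d_t^2=(1+o(1))\frac{K-t}{2\pi Kt}\qquad\text{as }\min(t,K-t)\to\infty.
\end{align}
Let $d\to0$ and $Kd\to\infty$, and choose odd $t$ with $d_{t+2}\leq d\leq d_t$. The first estimate forces $t\to\infty$ and $K-t\to\infty$. The values of $\frac Kt-1$ at the two neighboring corners are then asymptotically equal, and \eqref{stirling} gives \eqref{law}.

\subsection{An Entropy Bound and Proof of Theorem~\ref{thm:certain}}

For $N\geq2$ and an integer $t\geq1$, define
\begin{align}
J_t=\int_0^1(1+(N-1)p)^{-t}dp,\qquad\psi_t(i)=\frac{i+J_t\max(t-i,0)}t.
\end{align}
Integration gives $(t-1)J_t=\Lambda_t-1$, and hence $\psi_t(1)=\Lambda_t/t$.

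\begin{lemma}\label{lem:entropy}
For $N\geq2$ and $t\geq1$, every scheme satisfies $\sum_n\av{\ell_n(q)\psi_t(i)}_n\geq\Lambda_t/t$.
\end{lemma}

\noindent\textbf{Proof:} For $S\subseteq[K]$, let $h_{n,q}(S)=H(A_n(q)\mid W_S)/L$. Fix a query tuple $(q_1,\dotsc,q_N)$ that occurs in a real round for file $k$. If $k\notin S$, decodability gives the inequality of \cite{SJ},
\begin{align}\label{SJineq}
\sum_nh_{n,q_n}(S)\geq\frac{H(A_{1:N}\mid W_S)}L=1+\frac{H(A_{1:N}\mid W_{S\cup\{k\}})}L\geq1+\frac1N\sum_nh_{n,q_n}(S\cup\{k\}).
\end{align}
Let $S_p$ contain each file independently with probability $p$, and write $z=1+(N-1)p$. Define
\begin{align}
F_{n,k}(q)=\int_0^1z^{-t-1}\,\E\big[Nh_{n,q}(S_p\setminus\{k\})-h_{n,q}(S_p\cup\{k\})\big]\,dp.
\end{align}
By \eqref{SJineq}, $\sum_nF_{n,k}(q_n)\geq N\int_0^1z^{-t-1}dp=\Lambda_t/t$. Averaging over the real queries and over $k$ gives
\begin{align}
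\sum_n\av{\sum_{k\in T}F_{n,k}(q)}_n\geq\frac{\Lambda_t}t.
\end{align}
It remains to show that $\sum_{k\in T}F_{n,k}(q)\leq\ell_n(q)\psi_t(i)$ in every layer.

Write $h=h_{n,q}$ and $u(p)=\E[h(S_p)]$, so that $u(0)\leq\ell_n(q)$ and $u(1)=0$. Let $\delta_k(p)=\E[h(S_p\setminus\{k\})-h(S_p\cup\{k\})]\geq0$. Conditioning on whether $k\in S_p$ gives
\begin{align}
\E[h(S_p\setminus\{k\})]=u+p\delta_k,\qquad\E[h(S_p\cup\{k\})]=u-(1-p)\delta_k.
\end{align}
The expectation in $F_{n,k}$ is therefore $(N-1)u+z\delta_k$. Differentiating $u$ one coordinate at a time gives $u'=-\sum_{k=1}^K\delta_k$, which is the Margulis--Russo formula \cite{Russo}. Hence,
\begin{align}
\sum_{k\in T}F_{n,k}(q)&\leq\int_0^1\left(i(N-1)z^{-t-1}u-z^{-t}u'\right)dp\nonumber\\
&=u(0)+(i-t)(N-1)\int_0^1z^{-t-1}u\,dp,\label{parts}
\end{align}
where the equality is integration by parts.

If $i\geq t$, use $u(p)\leq u(0)$ and $(N-1)\int_0^1z^{-t-1}dp\leq1/t$. Then \eqref{parts} is at most $u(0)i/t=u(0)\psi_t(i)$.

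If $i<t$, we need a lower bound on $u$. The chain rule and the independence of the files give
\begin{align}
I(A_n(q);W_S)\leq\sum_{k\in S}I(A_n(q);W_k\mid W_{1:k-1}).
\end{align}
For $S=S_p$, the right side has mean $pH(A_n(q))$, so $u(p)\geq(1-p)u(0)$. Another integration by parts gives $(N-1)\int_0^1z^{-t-1}(1-p)\,dp=(1-J_t)/t$. Thus \eqref{parts} is at most $u(0)\big(1-(t-i)(1-J_t)/t\big)=u(0)\psi_t(i)$.\hfill$\blacksquare$

\medskip
To prove Theorem~\ref{thm:certain}, let $t=c-1$ and suppose that $G=0$. All $b_s$ are nonnegative, and $b_s>0$ for $s\geq c$, because a set of that size can meet every class. By Lemma~\ref{lem:layers}, $i\leq s\leq t$ in almost every layer. In these layers,
\begin{align}\label{certain}
K\psi_t(i)=K-(t-i)\frac{K(1-J_t)}t\leq K-t+i\leq K-s+i.
\end{align}
The first inequality is trivial if $i=t$. If $i<t$, then $t\geq2$ and $J_t\leq\int_0^1(1+p)^{-2}dp=\frac12$, while $K\geq2c>2t$. Combining \eqref{certain} with \eqref{mass} and Lemma~\ref{lem:entropy} gives $D_L\geq K\Lambda_t/t$.

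\subsection{Proof of Theorem~\ref{thm:download}}

Achievability in (a) was shown in Section~\ref{sec:scheme}. In (b), it follows from \eqref{pad} and Theorem~\ref{thm:dummy}. In (c), it follows from \eqref{single} and Lemma~\ref{lem:urn}(b). For the converses, let $D\geq d$. Lemmas~\ref{lem:layers} and~\ref{lem:urn}(a) give, for every $n$,
\begin{align}\label{adv}
2d\leq\av{\frac{i\,e_s}s}_n\leq\frac{\av{i(K-s)}_n}{K-1}.
\end{align}

\textbf{Part (a):} With one database, $A_1(q)$ determines every file $k$ with $r_{1,k}(q)>0$. Hence $\ell_1(q)\geq i$. By \eqref{mass} and \eqref{adv},
\begin{align}
D_L\geq\av{i(K-s+i)}_1\geq\av{i(K-s)}_1+\av{i}_1\geq2(K-1)d+1.
\end{align}

\textbf{Part (b):} Let $\ell=\sum_n\ell_n$. Then $D_L=(1+\mu)\ell$, and $\ell\geq1$ by decodability. Fix $\xi\in(0,1)$. If $\ell\geq(1-\xi)\frac N{N-1}$, Theorem~\ref{thm:dummy} gives the required bound up to the factor $1-\xi$.

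Otherwise, let $n$ be a database with the longest answer. The other databases together send fewer than $(1-\xi)L$ symbols. Decodability then forces $I(W_k;A_n(q))\geq\xi L$ whenever $r_{n,k}(q)>0$. Since the files are independent, $\sum_kI(W_k;A_n(q))\leq\ell_nL\leq2L$. Therefore $i\leq2/\xi$ in all layers of database $n$. By \eqref{mass}, $\av{K-s}_n\leq\mu$, so \eqref{adv} gives
\begin{align}
D_L\geq\mu\geq\xi(K-1)d.
\end{align}
This eventually exceeds the claimed cost, because $1+Kd^2=o(Kd)$. As $\xi$ is arbitrary, (b) follows.

\textbf{Part (c):} Define
\begin{align}
\Phi(i,s)=K-s+i+\frac{Ki}{\beta_t}\left(\frac{e_t}t-\frac{e_s}s\right).
\end{align}

\begin{lemma}\label{lem:dual}
If $N\geq3$, $t$ is odd and $5\leq t\leq K/4$, then $\Phi(i,s)\geq K\psi_t(i)$ for all integers $1\leq i\leq s\leq K$.
\end{lemma}

The proof is in Appendix~\ref{app:dual}. For $d=d_t=e_t/(2t)$, \eqref{mass} and \eqref{adv} give $\av{\Phi(i,s)}_n\leq1+\mu$ for every $n$. By Lemmas~\ref{lem:dual} and~\ref{lem:entropy},
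\begin{align}
D_L=(1+\mu)\sum_n\ell_n\geq K\sum_n\ell_n\av{\psi_t(i)}_n\geq\frac Kt\Lambda_t.
\end{align}

\section{Discussion and Conclusions}

We determined how many dummy queries are needed to deceive a database whose task is balanced but whose labeling of the files is unknown. For every such task, the optimum is approached by running PIR on random subsets of at most two sizes. For yes/no questions, the dummy ratio can stay bounded exactly when $d=O(1/\sqrt K)$. Thus the protection against all questions that PIR provides at a bounded cost extends to deception only up to this scale.

The results also show what multiple databases contribute. Large subsets need few dummy queries, but a single database must send every file that it is to remain uncertain about. Two databases remove this expense. For $1/K\ll d\ll1$, they reduce the fixed-length download from order $Kd$ to order $1+Kd^2$.

Several questions remain. Theorem~\ref{thm:download}(c) gives the exact fixed-length cost only at the stated corner points. For $N\geq2$, we have not determined the variable-length cost of partial deception, where the scheme of Remark~\ref{rem:length} becomes relevant. The converse of Theorem~\ref{thm:task} does not use balance, but its achievability does, so unbalanced tasks and non-uniform priors remain open. It would also be useful to know the cost of deception for smaller, structured families of questions.

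\appendix

\section{Proof of Lemma~\ref{lem:urn}}\label{app:urn}

Draw the files one at a time without replacement, and let $X_t$ be the sum of the first $t$ values of $f$. Two distinct draws have correlation $-\frac1{K-1}$, so $\E[X_s^2]=\frac{s(K-s)}{K-1}$. Part (a) follows from $|X_s|\leq X_s^2$ and $(\E|X_s|)^2\leq\E[X_s^2]$.

Given $X_t$, the next draw has mean $-X_t/(K-t)$. If $t$ is odd, then $X_t\neq0$, and so $|X_{t+1}|=\operatorname{sign}(X_t)X_{t+1}$. This gives the first identity in
\begin{align}\label{neighbors}
e_{t+1}=\frac{K-t-1}{K-t}\,e_t,\qquad e_{t-1}=\frac{t-1}t\,e_t,\qquad t\text{ odd}.
\end{align}
The second follows from the first and the symmetry $e_s=e_{K-s}$. Together they give the ratio in (b). The numbers $2td_t$ from \eqref{dt} have the same ratios, and $2d_1=1=e_1$. This proves (b).

By \eqref{neighbors}, the value at an even point is at most the values at its odd neighbors. The line through $(t,e_t)$ and $(t+2,e_{t+2})$ has intercept
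\begin{align}
\beta_t=\frac{(t+2)e_t-te_{t+2}}2=\frac{Ke_{t+2}}{2(K-t-1)},
\end{align}
and part (b) gives
\begin{align}
\frac{\beta_{t-2}}{\beta_t}=\frac{(t+1)(K-t)}{(t+2)(K-t+1)}<\frac{t+1}{t+2}.
\end{align}
The segment on $[0,1]$ has intercept $0$, and the segment on $[K-1,K]$ has intercept $K$. For $K\geq4$, the intercepts between them increase from $\beta_1>0$ to $\beta_{K-3}=K/4$. Consecutive segments meet at a positive abscissa, so increasing intercepts mean decreasing slopes. The polygon is therefore concave, which proves (c).

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

For fixed $s$, both $\Phi(i,s)$ and $\psi_t(i)$ are affine in $i$ on $[1,\min(s,t)]$. It is therefore enough to check three cases. Since $N\geq3$ and $t\geq5$, we have
\begin{align}\label{Jbound}
\Lambda_t\leq\frac32,\qquad J_t=\frac{\Lambda_t-1}{t-1}\leq\frac1{2(t-1)}\leq\frac1{t+2}.
\end{align}

\textbf{Case 1: $i\geq t$.} The line through the segment of $\hat e$ on $[t,t+2]$ dominates every $e_s$. Hence $\frac{e_t}t-\frac{e_s}s\geq\beta_t(\frac1t-\frac1s)$. By \eqref{simple},
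\begin{align}
\Phi(i,s)\geq K-s+i+\frac{Ki}t-\frac{Ki}s\geq\frac{Ki}t=K\psi_t(i).
\end{align}

\textbf{Case 2: $i=s\leq t$.} The segment on $[t-2,t]$ similarly gives $\frac{e_t}t-\frac{e_s}s\geq\beta_{t-2}(\frac1t-\frac1s)$. By Lemma~\ref{lem:urn}(c) and \eqref{Jbound}, $\beta_{t-2}/\beta_t\leq1-J_t$. Thus,
\begin{align}
\Phi(s,s)\geq K-K\frac{\beta_{t-2}}{\beta_t}\cdot\frac{t-s}t\geq K-K(1-J_t)\frac{t-s}t=K\psi_t(s).
\end{align}

\textbf{Case 3: $i=1$.} By Lemma~\ref{lem:urn}(b) and (c),
\begin{align}
\beta_t\geq\beta_5=\frac{35}{32}\cdot\frac{K(K-2)(K-4)}{(K-1)(K-3)(K-5)}\geq\frac K{K-1}.
\end{align}
Lemma~\ref{lem:urn}(a) then gives $\frac{Ke_s}{\beta_ts}\leq K-s$. Using $5\leq t\leq K/4$, we obtain
\begin{align}
t\,\Phi(1,s)\geq t+\frac{Ke_t}{\beta_t}=t+\frac{2(t+1)}{t+2}(K-t)\geq t+\frac{12}7(K-t)\geq\frac{43}{28}K.
\end{align}
This exceeds $\frac32K\geq K\Lambda_t=tK\psi_t(1)$, which completes the proof.

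\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
Private information retrieval.
{\em Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{SJ}
H.~Sun and S.~A. Jafar.
The capacity of private information retrieval.
{\em IEEE Transactions on Information Theory}, 63(7):4075--4088, 2017.

\bibitem{VU}
S.~Vithana and S.~Ulukus.
Deceptive information retrieval.
{\em Entropy}, 26(3):244, 2024. arXiv:2307.04727.

\bibitem{GM}
S.~Goldwasser and S.~Micali.
Probabilistic encryption.
{\em Journal of Computer and System Sciences}, 28(2):270--299, 1984.

\bibitem{IWK}
I.~Issa, A.~B. Wagner, and S.~Kamath.
An operational approach to information leakage.
{\em IEEE Transactions on Information Theory}, 66(3):1625--1657, 2020.

\bibitem{gleak}
M.~S. Alvim, K.~Chatzikokolakis, C.~Palamidessi, and G.~Smith.
Measuring information leakage using generalized gain functions.
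In {\em IEEE CSF}, 2012.

\bibitem{latent}
I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos.
Latent-variable private information retrieval.
arXiv:2001.05998, 2020.

\bibitem{forgery}
D.~Rebollo-Monedero, J.~Parra-Arnau, and J.~Forn\'e.
An information-theoretic privacy criterion for query forgery in information retrieval.
arXiv:1111.4045, 2011.

\bibitem{poison}
M.~Carreau, R.~Naveiro, and W.~N. Caballero.
Poisoning Bayesian inference via data deletion and replication.
arXiv:2503.04480, 2025.

\bibitem{RDD}
S.~Akkoc, S.~Liyanaarachchi, S.~Ulukus, and A.~Yener.
The rate-distortion-deception tradeoff.
arXiv:2607.25997, 2026.

\bibitem{fake}
B.~Han, Y.~Zhu, Y.~Zhao, R.~F. Schaefer, Y.~L. Guan, and H.~D. Schotten.
All or a fake: A case for deceptive security.
arXiv:2612.02931, 2026.

\bibitem{YB}
M.~Ye and A.~Barg.
Optimal schemes for discrete distribution estimation under locally differential privacy.
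{\em IEEE Transactions on Information Theory}, 64(8):5662--5676, 2018.

\bibitem{Lin}
H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi.
Multi-server weakly-private information retrieval.
{\em IEEE Transactions on Information Theory}, 68(2):1197--1219, 2022.

\bibitem{Anand}
C.~Anand, J.~Seshadri, P.~Krishnan, and G.~R. Kurri.
Sun-Jafar-type schemes for weak private information retrieval.
In {\em IEEE ISIT}, 2025.

\bibitem{Qian}
C.~Qian, R.~Zhou, C.~Tian, and T.~Liu.
Improved weakly private information retrieval codes.
In {\em IEEE ISIT}, 2022. arXiv:2205.01611.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
{\em Inequalities: Theory of Majorization and Its Applications}.
Springer, second edition, 2011.

\bibitem{Russo}
L.~Russo.
On the critical percolation probabilities.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56:229--237, 1981.

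\end{thebibliography}

\end{document}
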